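# A Sharp Worst-Case Threshold for Posterior Simulation in Inverse Gamma Stochastic Volatility Models with Spillovers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when, at given parameter values, the volatilities of a multivariate inverse gamma model can be simulated from their posterior, and the likelihood approximated, in polynomial time. Each precision depends on a non-negative linear combination of lagged precisions and governs $m$ returns. For the autoregressive gamma process with normal errors the threshold is four returns, for every fixed rational value of the degrees of freedom. If $m\ge4$, the posterior is log-concave and both tasks take polynomial time, for all coefficients and all data with non-zero residuals. If $m\le3$, then unless NP = RP no polynomial-time algorithm always simulates within total variation distance 1/2, or finds the log-likelihood per observation to a certain fixed accuracy. The threshold comes from a dichotomy that covers all positive continuous transition densities satisfying mild tail and computability conditions. Flexible tails, student-t errors and gamma-distributed variances make the problem hard for every $m$. These hardness results are worst-case and let the number of series grow. A shifted process with the same conditional mean is tractable with one return per volatility when there are at least three degrees of freedom.

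JEL: C11, C15, C32, C63

Keywords: Volatility Spillovers, Autoregressive Gamma Process, Log-Concavity, Computational Complexity.

## 1 Introduction

The usefulness of a stochastic volatility model depends on whether its latent volatilities can be simulated and integrated out. For the log-normal model, Kim et al. (1998) did this through a mixture approximation, and Chan (2026) recently gave an exact rejection sampler for scalar Gaussian states. For the autoregressive gamma (ARG) process of Gourieroux and Jasiak (2006), Creal (2017) computed the likelihood through a discrete auxiliary state. León-González (2019) placed the ARG process on the precision, derived a Gibbs sampler that updates the entire path at once, and added a beta multiplier to obtain flexible tails (FTARG). León-González and Majoni (2024) later found an exact expression for the likelihood of the inverse gamma model.

These methods rely on a scalar first-order state. The process itself extends naturally to many series and lags, by making the Poisson intensity a linear combination of past states. This is the form used by Monfort et al. (2017) for interest rates and by Schein et al. (2019) for counts. The latter paper provides a Gibbs sampler, but to our knowledge neither a polynomial-time guarantee nor a hardness result is available for these processes.

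A separate literature studies the complexity of Bayesian computation. Approximate inference is NP-hard in discrete networks (Dagum and Luby (1993)) and in networks that mix discrete and Gaussian variables (Lerner and Parr (2001)). Sontag and Roy (2011) showed that in topic models the complexity depends on the Dirichlet parameters. In the other direction, it has long been known that convexity makes simulation and integration feasible (Dyer et al. (1991), Lovász and Vempala (2006)). These results do not say on which side a given volatility process falls.

This paper settles that question, with three main findings.

First, there is a dichotomy. Suppose that the errors are normal, that each precision $k$ governs $m$ returns, and that its transition density $f(k|\lambda)$ satisfies the regularity conditions of Section 2. If $k^{m/2}f(k|\lambda)$ is jointly log-concave, simulation and likelihood evaluation take polynomial time. If log-concavity fails anywhere, by however little, then even crude versions of both tasks are impossible in polynomial time unless NP = RP. Within this class, therefore, log-concavity is necessary as well as sufficient.

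Second, for the ARG process the criterion holds exactly when $m\ge4$, whatever the degrees of freedom. Weekly volatilities measured by five daily returns are thus tractable with any pattern of non-negative spillovers and lags. With one daily return per volatility, no algorithm can offer this guarantee unless NP = RP. For the FTARG process, and for student-t errors, no value of $m$ is enough.

Third, the difficulty at $m=1$ can be avoided by changing the model. If the spillovers shift the precision instead of entering the Poisson intensity, the conditional mean is unchanged, and the posterior is log-concave whenever there are at least three degrees of freedom.

All results hold the static parameters fixed. The negative results concern worst-case coefficients and data as the number of series grows. They do not conflict with the good performance of univariate samplers, and they make no claim about data typical of the model.

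The hardness proof encodes a maximum cut problem in bimodal components, a strategy familiar from spin systems (Sly (2010)). The closest dichotomy we know is that of Thapper and Živný (2016) for optimization over finite domains, where every problem not solved by a linear relaxation can express maximum cut. Here the variables are continuous, and every component has to be built from a single prescribed transition density, with positive coefficients and identical data.

Section 2 presents the models and their log-concavity properties. Section 3 gives the computational classification, Section 4 introduces the shifted process, and Section 5 concludes. Proofs are in the appendix.

## 2 Models

### 2.1 Gamma Type Processes with Spillovers

There are $N$ series and $T$ periods, with $m$ returns for each series in each period:

$$y_{itj}=x_{itj}\beta_i+\sigma_{it}e_{itj},\qquad j=1,\dots,m.$$

The errors are i.i.d. and independent of the volatilities. Each $\sigma_{it}$ is determined by a positive state $k_{it}$ and a scale parameter $s_i>0$. We consider three measurement equations:

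- **Normal:** $\sigma_{it}^{-2}=s_ik_{it}$ and $e_{itj}\sim N(0,1)$.
- **Student-t:** $\sigma_{it}^{-2}=s_ik_{it}$ and $e_{itj}$ is student-t with $\varpi$ degrees of freedom.
- **Variance:** $\sigma_{it}^{2}=s_ik_{it}$ and $e_{itj}\sim N(0,1)$.

Given the past, the states at time $t$ are independent, with

$$k_{it}\sim f(\cdot\,|\lambda_{it}),\qquad \lambda_{it}=\omega_i+\sum_{l=1}^{p}\sum_{i'=1}^{N}B^{(l)}_{ii'}\,k_{i',t-l}.\tag{1}$$

The intercepts and coefficients are non-negative, and for each $i$ at least one of them is positive. The presample states are given positive numbers. We call $\lambda_{it}$ the index.

Let $n>0$ be the degrees of freedom and put $b=n/2$. The **ARG** transition is a unit-scale gamma with shape $b+h$, where $h$ is Poisson with mean $\lambda$. Its density is

$$f_0(k|\lambda)=k^{b-1}e^{-k-\lambda}S(k\lambda),\qquad S(x)=\sum_{h=0}^{\infty}\frac{x^h}{h!\,\Gamma(b+h)}=x^{(1-b)/2}I_{b-1}(2\sqrt x),\tag{2}$$

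where $I_{b-1}$ is the modified Bessel function. The transition of León-González (2019) corresponds to $N=p=m=1$, $\omega=0$, $B=\rho^2$ and $s=2\theta^2$.

The **FTARG** transition multiplies a draw from (2) by an independent beta variable with parameters $(V/2,V/2)$, where $0<V<\infty$. The **multiplicative gamma** transition multiplies $\lambda$ by a gamma variable with shape $b$ and mean one. It is the scalar, unit-exponent case of the transition in Philipov and Glickman (2006).

For a general transition density we use the following conditions.

- **(A1)** $f(k|\lambda)$ is positive and continuous on $(0,\infty)^2$.
- **(A2)** $\sup_{\lambda\le1}\Pr(k>c\,|\lambda)\to0$ as $c\to\infty$. As $\lambda\to\infty$, the ratio $k/\lambda$ converges in distribution to a variable with values in $(0,\infty)$.
- **(A3)** At rational points, $\log f$ can be computed to $j$ binary places in time polynomial in $j$ and in the bit length of the point.

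Let $g_{it}(k)$ be the density of the $m$ returns given $k_{it}=k$. The likelihood is

$$L=\int\prod_{i,t}g_{it}(k_{it})\,f(k_{it}|\lambda_{it})\,dk,\tag{3}$$

and the posterior is the integrand divided by $L$. In the normal case, with residuals $r_{itj}=y_{itj}-x_{itj}\beta_i$,

$$g_{it}(k)=\Big(\frac{s_i}{2\pi}\Big)^{m/2}k^{m/2}e^{-u_{it}k},\qquad u_{it}=\frac{s_i}{2}\sum_{j}r_{itj}^2.$$

We assume throughout that every $u_{it}$ is positive.

### 2.2 Log-Concavity Properties

Suppose that every $s_i$ equals one and every residual equals the same number $r\neq0$. Then $g_{it}(k)$ is proportional to $G(uk)$, as follows.

| Measurement | $G(k)$ | $u$ |
|---|---|---|
| Normal | $k^{m/2}e^{-mk/2}$ | $r^2$ |
| Student-t | $k^{m/2}(1+k/\varpi)^{-m(\varpi+1)/2}$ | $r^2$ |
| Variance | $k^{-m/2}e^{-m/(2k)}$ | $r^{-2}$ |

In each case $G$ is positive and continuous, and vanishes at zero and infinity. We call $G(uk)f(k|\lambda)$ the *local factor*. Its log-concavity always refers to the pair $(k,\lambda)\in(0,\infty)^2$. In the normal case this is equivalent to log-concavity of $k^{m/2}f(k|\lambda)$, whatever the value of $u$.

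**Proposition 1** *Let $n>0$.*

*(i) For real $a$, the function $k^af_0(k|\lambda)$ is log-concave if and only if $a\ge2$.*

*(ii) For the ARG transition with the student-t or variance measurement equation, the local factor is not log-concave for any $m$ or $u$.*

*(iii) For the FTARG and multiplicative gamma transitions, $g(k)f(k|\lambda)$ is not log-concave for any positive function $g$.*

*(iv) All three transitions satisfy (A1) and (A2). The ARG transition with rational $n$ satisfies (A3).*

Log-concavity properties of the noncentral chi-squared distribution in one variable at a time are well studied (e.g. Das Gupta and Sarkar (1984), Yu (2011)). Part (i) concerns the argument and the noncentrality jointly. It reduces to the inequality

$$v\le\frac{\mu(b+1+\mu)}{b+1+2\mu},\tag{4}$$

where $\mu$ and $v$ are the mean and variance of $h$ given $(k,\lambda)$. This conditional law is the Bessel distribution used in the h-Gibbs sampler of León-González (2019). Inequality (4) amounts to a bound on a ratio of Bessel functions. We prove it by the differential comparison method that is standard for such bounds (see Segura (2021)).

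## 3 Computation

We fix $f$, $m$ and the measurement equation. The input consists of $N$, $p$, $T$, the coefficients, intercepts and scales, the presample states and the residuals, all rational.

A model is called **tractable** if a randomized algorithm, running in time polynomial in the input length and $1/\varepsilon$, performs two tasks on every input:

- It draws all the states from a distribution within total variation distance $\varepsilon$ of the posterior.
- It returns $\log L$ with error at most $\varepsilon$, with probability at least 3/4.

A draw of finite precision is read as a uniform point in the corresponding grid cell.

A model is called **hard** if there is a constant $\delta>0$ for which either of the following, done in randomized polynomial time on every input, would imply NP = RP:

- Drawing the states within total variation distance 1/2 of the posterior.
- Returning $(\log L)/(NT)$ with error at most $\delta$, with probability at least 3/4.

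The equality NP = RP would give a randomized polynomial-time algorithm for every problem in NP.

### 3.1 Log-Concave Local Factors

**Proposition 2** *Assume the normal measurement equation, (A1) and (A3). If $k^{m/2}f(k|\lambda)$ is log-concave, then the posterior is log-concave for every input and the model is tractable.*

The proof applies standard algorithms for convex bodies. It needs no starting value, stationarity condition or bound on the size of the returns.

### 3.2 Local Factors that are not Log-Concave

**Proposition 3** *Assume any of the three measurement equations, (A1) and (A2). Suppose that for every $u>0$ the local factor fails to be log-concave. Then the model is hard. It remains hard on inputs with all of the following properties, where the constants depend only on the model:*

- *$p=1$, $T\le3$, and the coefficient matrix $B$ satisfies $B^3=0$.*
- *$B$ has at most four non-zero entries per row and a bounded number per column, all from a fixed finite set of rationals.*
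- *Each intercept is 0 or 1, and all scales and presample states equal 1.*
- *All residuals equal one fixed rational number.*

The difficulty therefore does not come from outliers, explosive dynamics or numbers that grow with $N$. The size of the likelihood error is also of the largest possible order. On these inputs $|\log L|=O(N)$, as one sees by bounding $g_{it}$ from above and by restricting (3) to states in $[1,2]$.

The proof uses the fact that a series which influences no other series acts as a noisy measurement of its own index. Many copies of such a series impose an approximate linear constraint. These constraints confine the posterior to a region where the local factor is not log-concave, and further copies amplify the defect into separated modes. The modes then represent the two sides of a cut in a graph.

### 3.3 The Classification

Combining Propositions 1 to 3 gives the main result.

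**Proposition 4**

*(i) Under the normal measurement equation and (A1)–(A3), the model is tractable if $k^{m/2}f(k|\lambda)$ is log-concave, and hard otherwise.*

*(ii) For every fixed rational $n>0$, and all fixed finite $V>0$ and $\varpi>0$, the models of Section 2.1 are classified as in Table 1.*

*(iii) In the normal ARG model with $m\ge5$, every eigenvalue of the posterior covariance matrix of the $NT$ log-volatilities $\log\sigma_{it}^2$ is at most $2/(m-4)$, for every input.*

| Transition | Normal | Student-t | Variance |
|---|---|---|---|
| ARG | hard if $m\le3$, tractable if $m\ge4$ | hard | hard |
| FTARG | hard | hard | hard |
| Multiplicative gamma | hard | hard | hard |

Table 1: Worst-case complexity with spillovers. Entries that do not mention $m$ hold for every fixed $m\ge1$.

For comparison, suppose that the log-volatilities follow a Gaussian vector autoregression. Their posterior is then log-concave with either normal or student-t errors, because both measurement densities are log-concave in the log-volatility (e.g. Chan (2026)). León-González (2019) found that the FTARG process fits some exchange rates much better than the log-normal process. Table 1 shows that this flexibility has a computational price once unrestricted spillovers are added.

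## 4 A Shifted Process for a Single Return per Period

Many datasets have $m=1$. For these we keep only the first own lag in the Poisson intensity, and let the rest of the index shift the precision. With $\lambda_{it}$ as in (1), define the **shifted ARG** process by

$$k_{it}=\big(\lambda_{it}-B^{(1)}_{ii}k_{i,t-1}\big)+w_{it},\qquad w_{it}\sim f_0\big(\cdot\,|B^{(1)}_{ii}k_{i,t-1}\big),\tag{5}$$

where the $w_{it}$ are independent across series given the past. The shift is non-negative.

Under both (5) and the ARG model, the conditional mean of $k_{it}$ is $b+\lambda_{it}$. The two processes coincide when there are no intercepts, spillovers or higher lags. Otherwise (5) has a smaller conditional variance, and each precision is bounded below by its shift.

**Proposition 5** *Assume the normal measurement equation and fix a rational $n\ge3$. For every $m\ge1$, the shifted ARG model has a log-concave posterior for every input and is tractable.*

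The reason is that $\lambda^{1/2}f_0(w|\lambda)$ is log-concave when $n\ge3$. In (5) the intensity is proportional to one lagged precision, so the return of the previous period supplies exactly the square root that is needed. In (1) the intensity is a sum of precisions, and no observation supplies its square root.

## 5 Conclusions

For regular precision processes with a non-negative linear index and normal errors, worst-case complexity is decided by the log-concavity of one function of two variables. For the ARG process this gives a threshold of four returns per volatility. The FTARG, student-t and variance versions are hard with any fixed number of returns. The shifted process is tractable with a single return when $n\ge3$.

Three questions remain. The algorithms used here establish polynomial cost but are not designed for practice, so it would be useful to bound the convergence of simple Gibbs samplers in the tractable cases. The hard inputs are specially constructed and have no own-lag persistence, which leaves open the complexity for data generated by the model. Finally, we have not treated joint inference on the states and the static parameters.

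## Appendix

### Proof of Proposition 1

**(i)** Put $x=k\lambda$, $\mu=xS'(x)/S(x)>0$ and $v=x\mu'(x)$. These are the mean and variance of the distribution on $h$ whose weights are the terms of $S(x)$. Multiplying those terms by $h(h+b-1)$ and summing gives $xS(x)$, so

$$v+\mu^2+(b-1)\mu=x.\tag{6}$$

Let $c=b-1+a$. The Hessian of $\log(k^af_0)$, multiplied on both sides by $\mathrm{diag}(k,\lambda)$, is

$$\begin{pmatrix}v-\mu-c&v\\ v&v-\mu\end{pmatrix}.$$

Its determinant is

$$(c+\mu-v)(\mu-v)-v^2=\mu(c+\mu)-v(c+2\mu).\tag{7}$$

As $x\to0$,

$$\log\{\Gamma(b)S(x)\}=\frac xb-\frac{x^2}{2b^2(b+1)}+O(x^3).$$

Hence $v=x/b+O(x^2)$ and $\mu-v=x^2/\{b^2(b+1)\}+O(x^3)$. The determinant therefore equals

$$\frac{(a-2)x^2}{b^2(b+1)}+O(x^3).$$

If $a<2$ this is negative for small $x$, and log-concavity fails.

For sufficiency it is enough to treat $a=2$, because $\log k$ is concave. Then $c=b+1$. Define

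$$\bar v(\mu)=\frac{\mu(c+\mu)}{c+2\mu},\qquad \bar x(\mu)=\bar v(\mu)+\mu^2+(b-1)\mu=\mu^2+b\mu-\frac{\mu^2}{c+2\mu}>0.$$

We need to prove (4), that is, $v\le\bar v(\mu)$. Since $\bar v(\mu)<\mu$, this makes the diagonal entries negative and (7) non-negative.

Direct calculation gives

$$\bar x'(\mu)=b+2\mu-\frac{2\mu(c+\mu)}{(c+2\mu)^2},\qquad \frac{\bar x(\mu)}{\bar v(\mu)}=b+2\mu-\frac{2\mu}{c+\mu}.$$

Because $(c+\mu)^2<(c+2\mu)^2$, we have $\bar x'\bar v>\bar x>0$.

Let $y(x)=\{\bar v(\mu)-v\}/x$. By (6), $y=\bar x(\mu)/x-1$, so $y(0+)=0$. Using $x\mu'=v=\bar v-xy$,

$$x^2y'=\bar x'v-\bar x=(\bar x'\bar v-\bar x)-\bar x'xy.$$

Thus $y'>0$ wherever $y\le0$. If $y(x_1)<0$ for some $x_1$, then $y$ attains a negative minimum over $(0,x_1]$ at a point where $y'\le0$. This is a contradiction, so $y\ge0$ and (4) holds.

**(ii)** We use the following fact. A positive log-concave function on $(0,\infty)$ that is eventually bounded below by a multiple of a power is non-decreasing, since any decrease would force exponential decay.

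On the diagonal, $f_0(k|k)=e^{-2k}I_{b-1}(2k)\sim(4\pi k)^{-1/2}$. Also, $G(uk)$ is asymptotic to a positive multiple of $k^{-m\varpi/2}$ in the student-t case and of $k^{-m/2}$ in the variance case. The local factor therefore tends to zero at a polynomial rate along the diagonal, and cannot be log-concave.

**(iii)** Fix $k$. In the multiplicative case, $f(k|\lambda)$ is asymptotic to a positive multiple of $\lambda^{-b}$. In the FTARG case,

$$f(k|\lambda)=E\{X^{-1}p_V(k/X)\},\qquad X\sim f_0(\cdot|\lambda),$$

where $p_V$ is the beta density. Since $\Pr(\lambda/2\le X\le2\lambda)\to1$, this is eventually at least a positive multiple of $\lambda^{-V/2}$.

Log-concavity of $g(k)f(k|\lambda)$ would therefore make $f(k|\lambda)$ non-decreasing in $\lambda$ for every $k$. As each density integrates to one, $f$ would not depend on $\lambda$, which is false.

**(iv)** Condition (A1) is immediate except for the FTARG transition. There, with $\widetilde T$ the beta multiplier,

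$$kf(k|\lambda)=E\{(k/\widetilde T)f_0(k/\widetilde T\,|\lambda)\}.$$

The function $xf_0(x|\lambda)$ is bounded uniformly for $\lambda$ in compact sets, so dominated convergence gives continuity.

In all three cases $E(k|\lambda)\le b+\lambda$, which gives the first part of (A2). The limit of $k/\lambda$ is 1, $\widetilde T$ or a gamma variable, respectively.

For (A3), use the power series when the Bessel argument is at most a constant times $j$. For larger arguments, use the asymptotic expansion with its remainder bounds (Olver (1974, ch. 7)). ∎

### Proof of Proposition 2

Each factor in (3) is a log-concave function of $(k_{it},\lambda_{it})$, and this pair is affine in the states. Hence the posterior is log-concave.

Since $k^{m/2}e^{-uk}\le(m/u)^{m/2}e^{-uk/2}$, tractability follows from the next lemma, with $d=NT$ and $\pi_0$ the prior density.

**Lemma** *Let $\Psi$ be a finite convex function on $(0,\infty)^d$, specified by an input of length $\ell\ge d$. Suppose that it can be evaluated at rational points to $j$ binary places in time polynomial in $\ell$, $j$ and the length of the point. Suppose also that*

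$$e^{-\Psi(x)}\le2^{a}\,\pi_0(x)\exp\Big(-2^{-a}\sum_vx_v\Big),$$

*where $\pi_0$ is a probability density and $a$ is a known polynomial in $\ell$. Then simulation from the density proportional to $e^{-\Psi}$, and estimation of $\log Z$ with $Z=\int e^{-\Psi}$, can be done to accuracy $\varepsilon$ in time polynomial in $\ell$ and $1/\varepsilon$.*

*Proof.* We use two known results about a convex body given by a weak membership oracle, an inscribed ball and a circumscribed ball. Linear functions can be approximately minimized over the body in polynomial time (Grötschel et al. (1988, section 4.3)). Its volume can be estimated to relative error $\varepsilon$, and a point drawn within distance $\varepsilon$ of uniform, in randomized polynomial time (Dyer et al. (1991)). The costs depend polynomially on the dimension, the bit lengths of the balls and $1/\varepsilon$.

Call a positive number *moderate* if the absolute value of its logarithm is bounded by a known polynomial in $\ell$ and $\log(1/\varepsilon)$. Polynomial-time evaluation gives a moderate bound on $|\Psi|$ at the vertices of $[1/2,3/2]^d$ and at its centre $\mathbf 1$. By convexity there is a moderate $A\ge1$ with $\Psi\le A$ on this cube and $|\Psi(\mathbf 1)|\le A$. In particular, $Z\ge e^{-A}$.

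The tail assumption now gives a moderate $\varrho\ge2$ such that the mass outside $(0,\varrho]^d$ is at most $\varepsilon Z$. For $x\in(0,\varrho]^d$, the point $x'=\mathbf 1-(x-\mathbf 1)/(2\varrho)$ lies in the cube, and $\mathbf 1=(x+2\varrho x')/(1+2\varrho)$. Hence

$$\Psi(x)\ge-(1+4\varrho)A.$$

The map $x\mapsto(1-\eta)x+\eta\mathbf 1$ sends $(0,\varrho]^d$ into $Q=[\eta,\varrho]^d$. It has Jacobian $(1-\eta)^d$ and raises $\Psi$ by at most $\eta(2+4\varrho)A$. For a suitable moderate $\eta$, the box $Q$ therefore has mass at least $(1-2\varepsilon)Z$. Take $\eta$ and $\varrho$ to be powers of two. Bounding $\Psi$ at the vertices of $Q$ then shows that its oscillation on $Q$ is at most a moderate $\Delta\ge1$.

Minimization over the truncated epigraph gives $x_0\in Q$ with $\Psi(x_0)\le\min_Q\Psi+\varepsilon$. Choose a rational $t_0\in[\Psi(x_0)+\varepsilon,\Psi(x_0)+2\varepsilon]$, and put

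$$t_j=t_0+j\varepsilon,\qquad K_j=\{x\in Q:\Psi(x)\le t_j\}.$$

Each $K_j$ contains the box $x_0+(\varepsilon/\Delta)(Q-x_0)$. Evaluation of $\Psi$ gives a weak membership oracle for $K_j$. Indeed, an error $\varepsilon'<\varepsilon$ in the level moves the boundary along rays from $x_0$ by a relative amount of at most $\varepsilon'/\varepsilon$.

On $Q$, the function

$$\sum_{j\ge0}(e^{-t_j}-e^{-t_{j+1}})\,1_{K_j}$$

lies between $e^{-\Psi-3\varepsilon}$ and $e^{-\Psi}$. The terms with $j\ge J$ carry at most a fraction $e^{-J\varepsilon}(\Delta/\varepsilon)^d$ of its mass, so polynomially many terms suffice.

Estimating the volumes of these $K_j$ gives $Z$. To simulate, choose $j$ with probability proportional to the estimated mass of its term, and draw a nearly uniform point in $K_j$. Failure probabilities are made small by repetition. The total error is $O(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. ∎

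### Proof of Proposition 3

We reduce from the following problem. There is a constant $\gamma\in(0,1)$ such that, given a graph with $H$ vertices and maximum degree three, and an integer $\nu_0$, it is NP-hard to distinguish

$$\nu^*\le\nu_0\qquad\text{from}\qquad\nu^*\ge\nu_0+\gamma H.\tag{8}$$

Here $\nu^*$ is the least number of edges left uncut by a partition of the vertices into two sets. This is the inapproximability of maximum cut in degree three (Berman and Karpinski (1999)).

Steps 1 to 5 build an acyclic network of states. Step 6 places it in model (1). All constants are independent of the graph.

**Step 1: approximate linear constraints.** Let $\phi_u(\lambda)=\int G(uk)f(k|\lambda)\,dk$. By (A1) and Scheffé's lemma, $\lambda\mapsto f(\cdot|\lambda)$ is continuous in $L^1$. Hence $\phi_u$ is continuous, and it is positive.

Since $G$ vanishes at zero and infinity, (A2) has three consequences:

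- For fixed $u$, $\phi_u(\lambda)\to0$ as $\lambda\to\infty$.
- $\sup_{\lambda\le1}\phi_u(\lambda)\to0$ as $u\to0$.
- $\phi_u(1/u)$ has a positive limit as $u\to0$.

We can therefore fix a rational residual $r$ for which $\phi=\phi_u$ attains a maximum $\phi^*$ strictly larger than its upper limits at zero and infinity. Let $\lambda_-\le\lambda_+$ be its smallest and largest maximizers, and define

$$P(\tau)=\phi(\lambda_-\tau)\,\phi(\lambda_+\tau)/(\phi^*)^2,\qquad\tau>0.$$

Then $P$ is continuous and

$$0<P\le1,\qquad P(1)=1,\qquad\sup_{|\tau-1|\ge\chi}P(\tau)<1\quad\text{for every }\chi>0.\tag{9}$$

Let $\ell$ be a linear form in existing states with positive coefficients. A *pin on $\ell$* consists of two new states, with indices $\lambda_-\ell$ and $\lambda_+\ell$, that enter no other index. Integrating them out multiplies the posterior kernel by a constant times $P(\ell)$.

From now on write $F(k,\lambda)=G(uk)f(k|\lambda)$.

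**Step 2: a component with separated modes.** The function $\log F$ is continuous and not concave, so it is not midpoint concave. Hence there are $k_0,\lambda_0>0$, $|d_k|<k_0$ and $|d_\lambda|<\lambda_0$ such that

$$D(\xi,\eta)=\log F(k_0+\eta d_k,\lambda_0+\xi d_\lambda)+\log F(k_0-\eta d_k,\lambda_0-\xi d_\lambda)$$

satisfies $D(1,1)>D(0,0)$. Consider the maximizers of $D$ on $[-1,1]^2$.

If none of them has $\xi=0$, put $\zeta=\xi$. Otherwise $D(0,\eta)>D(0,0)$ for some $\eta$. In that case replace $d_\lambda$ by zero and put $\zeta=\eta$. In both cases no maximizer of the resulting $D$ has $\zeta=0$. Let $D^*$ be its maximum.

Give each vertex of the graph four *root* states $z=(z_1,\dots,z_4)$, each with constant index 1. Put $\xi=z_1-z_2$ and $\eta=z_3-z_4$, and define

$$\Omega=\{z\in[0,\infty)^4:z_1+z_2>0,\ z_3+z_4>0\},\qquad\Sigma=\{z\in\Omega:z_1+z_2=z_3+z_4=1\}.$$

The coordinates $(\xi,\eta)$ identify $\Sigma$ with $[-1,1]^2$. Let $\mathcal M\subset\Sigma$ be the compact set of maximizers of $D$, and let $\zeta_*=\min_{\mathcal M}|\zeta|\in(0,1]$. Since $D(-\xi,-\eta)=D(\xi,\eta)$, there are points $z^\pm\in\mathcal M$ with $\zeta(z^\pm)=\pm\zeta_*$.

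Define the positive linear forms

$$\lambda^\pm(z)=(\lambda_0\pm d_\lambda)z_1+(\lambda_0\mp d_\lambda)z_2,\qquad w^\pm(z)=(k_0\mp d_k)z_3+(k_0\pm d_k)z_4.$$

On $\Sigma$ they satisfy $\lambda^\pm=\lambda_0\pm\xi d_\lambda$ and $2k_0-w^\pm=k_0\pm\eta d_k$.

For each sign, add a *middle* state $k$ with index $\lambda^\pm(z)$, together with $M$ pins on $\{k+w^\pm(z)\}/(2k_0)$. Integrating out these states gives a constant times $J_M(\lambda^\pm,w^\pm)$, where

$$J_M(\lambda,w)=\int_0^\infty F(k,\lambda)\,P\Big(\frac{k+w}{2k_0}\Big)^Mdk\le\phi^*.$$

Let $s_0=(k_0-|d_k|)/2$ and $C_M=\int_{-s_0}^{s_0}P(1+s/(2k_0))^Mds$. By (9), $C_M^{1/M}\to1$.

Substitute $k=2k_0-w+s$ in $J_M$. For any $\chi>0$, the region $|s|>\chi$ contributes to $J_M$ and to $C_M$ an amount exponentially small in $M$, uniformly in $(\lambda,w)$. Uniform continuity of $F$ on compact sets then gives

$$J_M(\lambda^\pm,w^\pm)/C_M\to F(2k_0-w^\pm,\lambda^\pm)\qquad\text{uniformly on }\Sigma.$$

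Consequently

$$D_M(z)=\log\frac{J_M(\lambda^+,w^+)\,J_M(\lambda^-,w^-)}{C_M^2}-D^*$$

converges to $D-D^*$ uniformly on $\Sigma$. For each $M$ it is continuous on $\Omega$ and bounded above by $\bar D_M=2\log(\phi^*/C_M)-D^*$.

**Step 3: edges.** For $|\tau|\le1/2$ let $\psi(\tau)=\log P(1+\tau)+\log P(1-\tau)$. This function is even, vanishes at zero and is negative elsewhere.

Choose $\tau_1\in(0,\zeta_*/2)$ with $\psi(\tau_1)>\max_{[\zeta_*/2,\,1/2]}\psi$, and let $\tau_0$ maximize $\psi$ on $[\tau_1,1/2]$. Then $\tau_0<\zeta_*/2$. With $\kappa=-\psi(\tau_0)>0$,

$$\psi(\tau)\le-\kappa\qquad\text{for }\tau_0\le|\tau|\le1/2.\tag{10}$$

Put $\alpha=\tau_0/(2\zeta_*)<1/4$ and write $\zeta=z_j-z_{j+1}$, where $j$ is 1 or 3. For an edge whose endpoints have roots $z$ and $z'$, add one pin on each of the two forms

$$\ell^\pm=(\tfrac12\pm\alpha)(z_j+z'_j)+(\tfrac12\mp\alpha)(z_{j+1}+z'_{j+1}).$$

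Their contribution to the log kernel is, up to a constant,

$$K(z,z')=\log P(\ell^+)+\log P(\ell^-)\le0.$$

On $\Sigma\times\Sigma$ we have $K=\psi(\alpha\{\zeta(z)+\zeta(z')\})$. By (10), $K\le-\kappa$ when $z,z'\in\mathcal M$ have the same sign of $\zeta$. For $z,z'\in\{z^+,z^-\}$, $K$ equals $-\kappa$ if the signs agree and zero if they differ.

**Step 4: choice of constants and rational coefficients.** Put $\epsilon=\kappa\gamma/16$. Make the following choices in order.

1. Choose a neighbourhood $U$ of $\mathcal M$, open in $\Omega$ and with compact closure $\bar U\subset\Omega$, such that $\zeta\ne0$ on $\bar U$ and $K<-\kappa+\epsilon$ for pairs in $\bar U$ with the same sign of $\zeta$.
2. Choose a positive integer $W_1$ with $W_1(D-D^*)<-3\kappa-\epsilon$ on the compact set $\Sigma\setminus U$.
3. Choose $M$ with $W_1|D_M-D+D^*|<\epsilon$ on $\Sigma$.
4. Let $\Sigma_\chi=\{z\in\Omega:|z_1+z_2-1|\le\chi,\ |z_3+z_4-1|\le\chi\}$. By compactness, choose $\chi\in(0,1/2)$ with $W_1D_M<\epsilon$ on $\Sigma_\chi$ and $W_1D_M<-3\kappa$ on $\Sigma_\chi\setminus U$.
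5. Let $q<1$ be the supremum of $\phi/\phi^*$ outside $(\lambda_-(1-\chi/2),\lambda_+(1+\chi/2))$. Choose a positive integer $W_2$ with $W_1\bar D_M+W_2\log q<-3\kappa$.

At each vertex, attach to the same four roots $W_1$ copies of the middle states and their pins. Add $W_2$ pins on each of $z_1+z_2$ and $z_3+z_4$. Up to a constant, the vertex contributes

$$A(z)=W_1D_M(z)+W_2\log P(z_1+z_2)+W_2\log P(z_3+z_4).$$

The choices above give three properties.

- **(a)** $A<\epsilon$ on $\Omega$, and $A<-3\kappa$ on $\Omega\setminus U$.
- **(b)** $K\le0$ everywhere, and $K<-\kappa+\epsilon$ for pairs in $U$ with the same sign of $\zeta$.
- **(c)** $A(z^\pm)>-\epsilon$. For $z,z'\in\{z^+,z^-\}$, $K>-\epsilon$ if the signs differ and $K>-\kappa-\epsilon$ if they agree.

Now replace each of the finitely many coefficient values by a nearby positive rational, with relative change below $\chi/4$. Keep the normalizing constants $\phi^*$, $C_M$ and $D^*$ unchanged. We check that (a)–(c) survive if the changes are small enough.

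Each state in a pin still contributes a factor $\phi/\phi^*\le1$. Thus $K\le0$ and $D_M\le\bar D_M$ remain true. Outside $\Sigma_\chi$, each of the $W_2$ pins on one of the two sums has a factor at most $q$, so $A<-3\kappa$ there.

All the remaining inequalities hold strictly on compact sets. The functions $A$ and $K$ are jointly continuous in their arguments and the coefficients. For $J_M$ this follows from $L^1$ continuity of $f$ and dominated convergence. Hence these inequalities also persist.

**Step 5: amplification.** Take $R$ copies of every state other than the roots, with all copies sharing the same roots. Let $\mathcal E$ be the edge set, so that $|\mathcal E|\le3H/2$. Let $\pi_1$ be the law of four independent variables with density $F(\cdot,1)/\phi(1)$. The likelihood of the network is

$$Z=e^{c_1H+c_2|\mathcal E|}\,\widetilde Z,\qquad\widetilde Z=\int e^{R\Phi}\prod_v\pi_1(dz^{(v)}),$$

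where

$$\Phi=\sum_vA(z^{(v)})+\sum_{\{v,v'\}\in\mathcal E}K(z^{(v)},z^{(v')})$$

and $c_1,c_2$ do not depend on the graph. The posterior of the roots is $e^{R\Phi}\prod_v\pi_1(dz^{(v)})/\widetilde Z$.

Partition the vertices according to whether $\zeta(z^{(v)})>0$, and let $\nu$ be the number of uncut edges. By (b), an uncut edge with both endpoints in $U$ contributes less than $-\kappa+\epsilon$. Every other uncut edge touches a vertex outside $U$. By (a), such a vertex contributes less than $-3\kappa$, and it has at most three edges. Therefore

$$\Phi\le3\epsilon H-\kappa\nu.\tag{11}$$

By continuity, (c) holds throughout neighbourhoods of $z^+$ and $z^-$ in $\Omega$. By (A1), both neighbourhoods have $\pi_1$-probability at least some $p_0>0$. Placing the roots in them according to an optimal cut gives $\Phi\ge-3\epsilon H-\kappa\nu^*$.

Fix $R$ with $R\epsilon\ge2-\log p_0$. The last bound and (11) yield

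$$-4R\epsilon H\le\log\widetilde Z+R\kappa\nu^*\le3R\epsilon H.\tag{12}$$

Since $\kappa\gamma=16\epsilon$, the possible values of $\log\widetilde Z$ in the two cases of (8) are separated by at least $9R\epsilon H$. Moreover, (11) and (12) give

$$\Pr\big(\nu\ge\nu^*+\gamma H/2\ \big|\ \text{data}\big)\le e^{R(7\epsilon-\kappa\gamma/2)H}=e^{-R\epsilon H}<\tfrac14.\tag{13}$$

**Step 6: embedding in the time series model.** Assign level 1 to the roots $z_1,z_2$, and level 2 to the roots $z_3,z_4$ and to the middle states. Every pinned form involves states of a single level. Assign the two states of its pin to the next level.

Create one series for each state of the network. A root has intercept 1 and a zero row in $B$. Every other series has intercept 0, and its row of $B$ contains the coefficients of its index. Then $N\le C_0H$ for a constant $C_0$. Set all scales and presample states to 1 and all residuals to $r$. The input has the properties listed in the proposition.

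A state of level $l$ at time $t$ interacts only with states that have the same value of $t-l$. The likelihood and the posterior therefore factorize over these groups.

For $T=3$, group 0 is exactly the network of Step 5. Groups $-2$ and $-1$ are the same for $T=3$ as for $T=2$. Groups 1 and 2 for $T=3$ are copies of groups 0 and 1 for $T=2$. Writing $L_T$ for the likelihood with $T$ periods, we obtain

$$Z=L_3/L_2.$$

Take $\delta=R\epsilon/(5C_0)$. Estimates of $(\log L_T)/(NT)$ with error $\delta$ for $T=2,3$ determine $\log Z$ with error at most $R\epsilon H$. Their success probability can be raised by taking medians. The constants $c_1$, $c_2$ and $\kappa$ are needed only to a fixed accuracy, so rational approximations can be built into the reduction. By (12), this decides (8) with bounded error. Hence NP $\subseteq$ BPP, which implies NP = RP (Ko (1982)).

Finally, suppose that the posterior for $T=3$ can be simulated within total variation distance 1/2. By (13), with probability at least 1/4 the simulated roots of group 0 give a partition with $\nu<\nu^*+\gamma H/2$. Accept when $\nu<\nu_0+\gamma H$. This has probability at least 1/4 in the first case of (8) and is impossible in the second. Again NP = RP. ∎

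### Proof of Proposition 4

Part (i) combines Propositions 2 and 3, because in the normal case log-concavity of the local factor does not depend on $u$. Part (ii) follows from Propositions 1 to 3, taking $a=m/2$ in Proposition 1(i).

For (iii), Proposition 1(i) shows that the posterior is $\prod_{i,t}k_{it}^{(m-4)/2}$ times a smooth log-concave function. Writing it as $e^{-\Psi}$, we obtain

$$\nabla^2\Psi\succeq\frac{m-4}{2}\,\mathrm{diag}(k_{it}^{-2}).$$

The inequality of Brascamp and Lieb (1976) states that $\mathrm{var}(\varphi)\le E\{\nabla\varphi'(\nabla^2\Psi)^{-1}\nabla\varphi\}$ for a density $e^{-\Psi}$ on a convex open set with $\nabla^2\Psi$ positive definite. Taking $\varphi=\sum c_{it}\log k_{it}$ gives

$$\mathrm{var}(\varphi)\le\frac{2}{m-4}\sum_{i,t}c_{it}^2.$$

Since $\log\sigma_{it}^2=-\log s_i-\log k_{it}$, the result follows. ∎

### Proof of Proposition 5

For $\lambda>0$, a draw from $f_0(\cdot|\lambda)$ is distributed as $X^2+X'$. Here $X\sim N(\sqrt\lambda,1/2)$, and $X'$ is an independent unit-scale gamma variable with shape $b-1/2$. Changing variables to $c=\sqrt\lambda X$ gives

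$$\lambda^{1/2}f_0(w|\lambda)=\frac{1}{\sqrt\pi\,\Gamma(b-1/2)}\int_{c^2<w\lambda}\Big(w-\frac{c^2}{\lambda}\Big)^{b-3/2}e^{2c-w-\lambda}\,dc.$$

The function $w-c^2/\lambda$ is jointly concave for $\lambda>0$, and $b\ge3/2$. The integrand, extended by zero, is therefore log-concave in $(w,c,\lambda)$. Marginals of log-concave functions are log-concave (Prékopa (1973)), so $\lambda^{1/2}f_0(w|\lambda)$ is log-concave in $(w,\lambda)$.

Use $w=(w_{it})\in(0,\infty)^{NT}$ as coordinates. By (5), the map from $w$ to $k$ is affine and triangular with unit Jacobian, and $k_{it}\ge w_{it}$. The posterior is proportional to

$$\prod_{i,t}k_{it}^{m/2}e^{-u_{it}k_{it}}\,f_0\big(w_{it}\,|B^{(1)}_{ii}k_{i,t-1}\big).$$

For $t\ge2$ and $B^{(1)}_{ii}>0$, pair the transition density with the factor $k_{i,t-1}^{1/2}$. The product is log-concave by the preceding paragraph. For $t=1$ or $B^{(1)}_{ii}=0$, the intensity is constant and the transition density is log-concave in $w_{it}$.

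Each square root is used at most once. What remains is a product of non-negative powers of the $k_{it}$ and exponentials of affine functions. Hence the posterior is log-concave in $w$, and therefore in $k$.

The recursion (5) computes $k$ from a rational $w$ in polynomial time. Together with (A3) for $f_0$ and the bound $k_{it}\ge w_{it}$, this verifies the assumptions of the lemma in the proof of Proposition 2. The model is therefore tractable. ∎
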